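# The Hybrid Transmission Grid Architecture: Conic Universality and Doubly Exponential Nodal Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hotz and Utschick studied hybrid AC/DC grids whose AC branches form a tree. They showed that a second-order cone (SOC) relaxation of the optimal power flow (OPF) problem yields the locational marginal prices (LMPs) whenever its active prices are positive and its reactive prices nonnegative. Their simulations also show short solver times and nearly flat prices. In this work, we examine how much of this can be guaranteed.

We prove a converse of their reduction. Every SOC program with bounded variables whose cone constraints stay away from the apex is realized by such a grid of linear size. The feasible set is reproduced exactly, the objective to any accuracy, and the relaxation is exact. The grid has identical AC branches and marginal costs 1 and 2, and it uses the bus shunts, angle limits, and voltage drop limits of their model. The voltage ranges must be wide enough for the cones, but customary ranges suffice for the following consequences.

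Three worst-case limits hold for strictly feasible grids that meet the above price condition. Market clearing to high accuracy is as hard as bounded linear programming under nearly linear time reductions. LMPs can reach $2^{2^{\Omega(N)}}$ with $N$ buses and branches, which is the largest possible growth for linear costs and data of polynomial bit length. Finally, approximating an LMP within any constant factor is PosSLP-hard.

## I. Introduction

In a nodal electricity market, power is traded at the *locational marginal price* (LMP), the cost of one more unit of load at a bus. Accurate LMPs require the solution of the nonconvex *optimal power flow* (OPF) problem. Its feasibility is strongly NP-hard in general [4] and NP-hard on trees [5], and its convex relaxations can fail with only two buses [6].

Hotz and Utschick address this difficulty through the design of the grid. In their *hybrid architecture*, the AC branches form a spanning tree and all other lines are operated as HVDC lines [2]. They proved that a second-order cone (SOC) relaxation is then exact unless the price profile is *pathological*, and that positive active and nonnegative reactive prices exclude this case [1]. For the Polish grid, they report a solver time below two seconds and a marked equalization of the LMPs. Pricing by conic relaxation was developed further in [3], [7].

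These findings suggest stronger guarantees. A tree with controllable links resembles a transportation network, so one may hope for an algorithm much faster than a general conic solver, and for a moderate bound on the LMPs in terms of the bids. The hardness results above exclude neither, because they do not concern grids with an exact relaxation. We are not aware of any earlier lower bound for this regime. This work shows that the architecture, even under the price condition of [1], can represent essentially any convex program of the type that is used to price it.

### A. Contributions and Outline

Sections II and III recall the model and the pricing method. Section IV contains the main result, an embedding of SOC programs into hybrid grids that preserves size and exactness. Section V derives a lower bound on the effort of market clearing and shows that, with lossless DC branches, such a bound also holds without congestion. Section VI constructs doubly exponential LMPs and proves a matching upper bound. Section VII shows that even a coarse approximation of an LMP is hard, and Section VIII concludes the paper.

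The closest precedents lie outside power systems. Itai [8] and Ding, Kyng, and Zhang [9] reduced linear programming to two-commodity flow by way of arcs that must carry equal flows. Here, a shared bus voltage plays that role. Doubly exponential solutions of conic programs go back to an example of Khachiyan, see [10]. Tarasov and Vyalyi [11] simulated arithmetic circuits by semidefinite programs, and Etessami and Yannakakis [12] used the sign of a circuit to prove that equilibria are hard to approximate. The new step is to obtain these effects from the power flow equations, within a narrow voltage range and without losing exactness.

### B. Notation

The imaginary unit is $\mathbf i$, and $x^*$ is the conjugate of $x$. Vector inequalities hold componentwise. An *$\varepsilon$-solution* of a minimization problem is a point within $\ell_\infty$-distance $\varepsilon$ of a feasible point whose objective value is at most $\varepsilon$ above the optimum. Constants in $O(\cdot)$ may depend on the electrical parameters of Section II.

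## II. System Model

The constructions use a special case of the model in [1], [2]. The AC branches form a spanning tree. They all have the series admittance $g-\mathbf ib$, with $g,b>0$, and the same limits. Bus $i$ has a shunt conductance $G_i\ge0$, a fixed load, and a generator with a rectangular capability region. Active power has a linear cost and reactive power is free. A DC branch withdraws $p\in[0,\bar p]$ at its source and delivers $(1-\eta)p$, where the loss factor $\eta\in[0,1)$ is an arbitrary fixed rational number.

Let $u_i=|V_i|^2$, so that the shunt draws $G_iu_i$. For an AC branch from $i$ to $j$, let $W=V_iV_j^*$. The branch draws the complex powers

$$(g+\mathbf ib)(u_i-W)\ \text{ at } i,\qquad (g+\mathbf ib)(u_j-W^*)\ \text{ at } j. \tag{1}$$

The limits on voltage magnitude, voltage drop, and angle difference are

$$\underline V^2\le u_i\le\bar V^2,\qquad \beta^2u_i\le u_j\le\bar\beta^2u_i,\qquad |\operatorname{Im}W|\le\tan\delta\,\operatorname{Re}W. \tag{2}$$

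The current limits exceed $2\bar V|g-\mathbf ib|$ and thus never bind. The *OPF problem* minimizes the generation cost subject to all limits, the power balance at every bus, and

$$|W|^2=u_iu_j \tag{3}$$

on every AC branch. On a tree, every solution of (3) stems from a voltage vector. The *SOC relaxation* replaces (3) by $|W|^2\le u_iu_j$.

**Definition 1.** The electrical parameters *admit the band* $B>1$ if $B,g,b,\beta,\bar\beta,\underline V,\bar V,\cos\delta,\sin\delta$ are positive rational numbers with

$$\tan\delta\le \frac{b}{3g},\qquad \underline V<\beta^2,\qquad B<\min\{\bar V^2,\bar\beta^2,\beta^{-2}\}. \tag{4}$$

For example, the voltage range $[0.9,1.1]$, a drop limit of $\pm5\,\%$, and $\tan\delta=5/12$ admit $B=1.1$ for every line with $b/g\ge5/4$. Except in Corollary 1 and Theorem 4, the parameters are fixed and admit some band $B$.

## III. Locational Marginal Prices

A grid is *strictly feasible* if its OPF problem has a feasible point at which all limits, including those of the generators, hold strictly. This is Assumption 1 of [1], and it implies strong duality for the relaxation [1, Th. 2]. A *price vector* is any optimal dual variable $(\lambda_i^P,\lambda_i^Q)_i$ of the balance equations in the relaxation. Under exactness, it consists of the LMPs [1, Th. 4]. Two standard consequences of duality are needed.

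- **(P1)** If the active load at bus $i$ changes by $h\in\mathbb R$, every feasible point of the new relaxation costs at least the old optimum plus $\lambda_i^Ph$. The same holds for reactive power.
- **(P2)** An optimal dispatch maximizes the profit of each generator at these prices. If an optimal DC flow from $i$ to $j$ is strictly within its limits, then $\lambda_i^P=(1-\eta)\lambda_j^P$.

**Definition 2.** A grid is *regular* if it is strictly feasible, every optimizer of its relaxation satisfies (3), and every price vector has $\lambda_i^P>0$ and $\lambda_i^Q\ge0$ at all buses.

Regular grids are the most favorable case in [1], since [1, Th. 8] excludes a pathology at every branch. All statements below hold for *every* price vector, so none relies on nonuniqueness.

## IV. Universality of the Hybrid Architecture

### A. Banded SOC Programs

An *SOC program of band $B$* has the form

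$$\begin{aligned}\underset{y\in[1,B]^n}{\text{minimize}}\quad&c^{\mathsf T}y\\ \text{subject to}\quad&\ell_e(y)\ge0&&\text{for all } e,\\ &z_k(y)^2\le t_k(y)\,s_k&&\text{for all } k.\end{aligned} \tag{5}$$

Here, $c\ge0$, the functions $\ell_e,z_k,t_k$ are affine, each $\ell_e$ is nonconstant, and each $s_k$ is one of the variables. All coefficients are rational. The *size* $N$ counts variables, constraints, and nonzero coefficients. The program is *strictly feasible* if some $y\in(1,B)^n$ satisfies all constraints strictly. Its feasible set is $\mathcal Y$, and $\mathcal Y_0\supseteq\mathcal Y$ is the set defined by the box and the cone constraints alone.

The sign of $c$ is no restriction, as a new variable can bound the objective from above. Any bounded variable other than an $s_k$ can be mapped affinely onto $[1,B]$. Hence, every band accommodates all linear programs with bounded variables. It also accommodates $z^2\le t$, in the form $z^2\le(t/B)s$ with a new variable $s$. The band only limits how closely a cone constraint approaches its apex.

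### B. Voltages as Variables

The variables will be squared voltages at buses called *centers*. A *leaf* $a$ is the destination of one or two AC branches from centers, called *feeders*, and has no other AC branch. Let $E_a$ be the active power that its feeders draw at the centers. Let $R_a$ be the active power that they deliver at the leaf, less the consumption of its shunt. Define

$$\gamma=\beta(g\cos\delta+b\sin\delta),\qquad \alpha_0=\min\{\gamma-\beta^2g,\ \gamma/4\}.$$

By (4), $\beta<1$ and $\gamma>\beta g$, so $\alpha_0>0$. Two types of leaves are used.

- A *simple leaf* with coefficient $\alpha\in[-\alpha_0,\alpha_0]$ has one center $i$ and the shunt $(\gamma-\alpha)/\beta^2-g\ge0$.
- A *double leaf* has a first center $i$, a second center $j$, and the shunt $2\gamma/\beta^2-2g>0$.

In the *reference state* of a leaf, $u_a=\beta^2u_i$ and each feeder satisfies (3) with $\arg W=\delta$. Denote the powers in this state by $E_a^0$ and $R_a^0$. By (1),

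$$R_a^0=\alpha u_i\quad\text{(simple)},\qquad R_a^0=\gamma\big(\sqrt{u_iu_j}-u_i\big)\quad\text{(double)}. \tag{6}$$

The reference state is optimal whenever power is worth at least twice as much at the leaf as at its centers.

**Lemma 1.** Fix the center voltages and let $\omega\in[0,1/2]$. Every state of a leaf that satisfies (2) and the relaxed form of (3) obeys

$$R_a-\omega E_a\le R_a^0-\omega E_a^0,$$

with equality only in the reference state.

*Proof:* Let $v=\sqrt{u_a}/\beta$, let $v_i=\sqrt{u_i}$, and let $\Sigma$ be the sum of the voltage magnitudes at the centers of the leaf. By the drop limit, $v$ is at least each of these magnitudes. Put $H=\gamma-\alpha\ge3\gamma/4$ for a simple leaf and $H=2\gamma$ for a double leaf. Up to a term that depends only on the center voltages,

$$R_a-\omega E_a=\sum_{\text{feeders}}\big[(1+\omega)g\operatorname{Re}W+(1-\omega)b\operatorname{Im}W\big]-Hv^2 .$$

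Since $\tan\delta\le(1-\omega)b/((1+\omega)g)$, each bracket is maximized only when $|W|$ is maximal and $\arg W=\delta$. The right-hand side is therefore at most $\varphi(v)=\gamma_\omega\Sigma v-Hv^2$, where

$$0<\gamma_\omega=\beta\big((1+\omega)g\cos\delta+(1-\omega)b\sin\delta\big)<3\gamma/2 .$$

Furthermore,

$$\varphi(v)-\varphi(v_i)=(v-v_i)\big(\gamma_\omega\Sigma-H(v+v_i)\big).$$

The last factor is negative, because $\Sigma\le(v+v_i)/2$ for a simple leaf and $\Sigma\le v+v_i$ for a double leaf. ∎

If several leaves are joined by DC branches and their generation is scarce, the power balance of this *pool* becomes an inequality between terms of the form (6). Lemma 1 holds however high the price in the pool is, which keeps the relaxation exact.

### C. The Embedding

**Theorem 1.** Let the electrical parameters admit the band $B$. Consider a program (5) of size $N$ with $\tau$-bit coefficients and an integer $K\ge1$. In time $N\operatorname{poly}(\tau,\log NK)$, one can construct a grid with $O(N)$ buses and branches, marginal costs in $\{1,2\}$, and $O(\tau+\log NK)$-bit data that has the following properties, where $y=(u_1,\dots,u_n)$.

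**(a)** In both the OPF problem and its relaxation, the set of feasible values of $y$ is exactly $\mathcal Y$, and the least cost for a given $y\in\mathcal Y$ is

$$J(y)=Kc^{\mathsf T}y+\Phi(y).$$

The function $\Phi$ is defined on $\mathcal Y_0$ and is $\Gamma$-Lipschitz in the $\ell_\infty$-norm. The integer $\Gamma$ is a constant multiple of $N$ and does not depend on $K$.

**(b)** Every optimizer of the relaxation satisfies (3). If (5) is strictly feasible, the grid is regular.

**(c)** Let (5) be strictly feasible and let $y^\star$ minimize $J$ on $\mathcal Y$. There is a $\theta\in(0,1]$ and, for each $e$, a bus whose active LMP $\lambda$ satisfies $\lambda\ge2$ and

$$J(y')-J(y^\star)\ge\theta(\lambda-2)\,\ell_e(y') \tag{7}$$

for all $y'\in\mathcal Y_0$ that satisfy the linear constraints other than $e$.

*Proof:* See Appendix A. ∎

The term $\Phi$ cannot be dispensed with. For a nonpathological price profile, complementary slackness fixes $u_i/u_j$ on every AC branch, so the optimal $u$ is unique up to scale. The optimal set of (5), in contrast, may have any dimension.

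The class (5) is also the right one, as it contains the relaxation itself.

**Corollary 1.** The following problems are polynomial-time equivalent:

1. Decide whether a program (5) is feasible, with $B$ part of the input.
2. Decide whether the load can be served in a grid with the hybrid architecture, rational data, and polyhedral injection regions, given that its relaxation is exact or infeasible.

*Proof:* Any $B$ is admitted by $\beta=1/(2B)$, $\bar\beta=\bar V=2B$, and $\underline V=\beta^2/2$, and the construction in Appendix A is polynomial in the length of these numbers. Conversely, $|W|^2\le u_iu_j$ holds if and only if $(\operatorname{Re}W)^2\le tu_i$ and $(\operatorname{Im}W)^2\le(u_j-t)u_i$ for some $t$. All other constraints of the relaxation are linear, and all variables are bounded. Dividing each $u_i$ by its positive lower bound and rescaling the remaining variables yields (5). ∎

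## V. Computational Effort of Market Clearing

In the DC power flow approximation, the hybrid architecture has no loop constraints. With lossless DC branches, market clearing is then a minimum cost flow problem, which takes almost linear time for polynomially bounded integer data [13]. For the AC model, such an algorithm would carry over to linear programming, where none is known.

**Corollary 2.** Suppose that, for some $\nu\ge1$, an $\varepsilon$-solution of the OPF problem can be found in time $N^\nu\operatorname{poly}(\tau,\log(N/\varepsilon))$ for every regular grid with $N$ buses and branches and $\tau$-bit data. Then the same holds for every strictly feasible program (5), including every strictly feasible linear program with bounded variables.

*Proof:* Apply Theorem 1 with $K=\lceil2\Gamma B/\varepsilon\rceil$. A feasible point whose cost is within $\varepsilon/2$ of the optimum has $y\in\mathcal Y$, and $c^{\mathsf T}y$ exceeds the optimum of (5) by at most $(\Gamma B+\varepsilon/2)/K\le\varepsilon$. Hence, an $\varepsilon/2$-solution of the OPF problem contains an $\varepsilon$-solution of (5). ∎

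The feeders in Theorem 1 operate at their angle and drop limits. For linear programs, this congestion can be avoided. Consider the *covering program*

$$\text{minimize } c^{\mathsf T}y\quad\text{subject to}\quad Ay\ge d,\quad y\ge0, \tag{8}$$

where $A$ is a 0/1 matrix with $N$ nonzero entries and no zero row or column, and $c_i\in[1,N]$ and $d_e\in[0,N]$ have $\tau$ bits.

**Theorem 2.** Let $\eta=0$ and $\varepsilon\in(0,1)$. In time $N\operatorname{poly}(\tau,\log(N/\varepsilon))$, finding an $\varepsilon$-solution of (8) reduces to finding a $\Theta(\varepsilon^2/N^4)$-solution of the OPF problem of a regular grid with $O(N)$ buses and branches. No limit of any AC or DC branch binds at an optimum of this grid.

*Proof:* See Appendix B. ∎

Covering programs are as general as needed. By [9, Th. 1.1], linear programs with polynomially bounded integer data and feasible sets reduce to two-commodity flow in nearly linear time, with a polynomial loss of accuracy. After scaling and adding slacks, the latter is a system of equations with coefficients $\pm1$ and variables in $[0,1]$. Replacing $-x$ by $x'-1$, with $x+x'=1$, gives a system $Ay=d$ with a 0/1 matrix. If this system is solvable, its solutions are the optimizers of (8) with $c$ equal to the column sums of $A$.

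## VI. Magnitude of Locational Marginal Prices

The DC OPF with linear costs is a linear program. On any topology, it therefore has optimal prices of polynomial bit length. For accurate LMPs this fails, even in a regular hybrid grid.

**Theorem 3.** For every $n\ge2$, there is a regular grid with $O(n)$ buses and branches, $O(\log n)$-bit data, and marginal costs in $\{1,2\}$, in which one bus has the active LMP $1$ and another has an active LMP of at least $2^{2^{n-1}}$.

*Proof:* See Appendix C. ∎

Khachiyan's example uses huge primal variables, which the voltage limits rule out. Instead, this grid carries out the classical iteration of arithmetic and harmonic means. Its quadratic convergence leaves a positive but doubly exponentially small reserve in one pool.

Consequently, the equalization observed in [1] does not follow from the architecture, not even up to an exponential factor. Moreover, no algorithm can write down the LMPs of every regular grid in fixed-point notation in polynomial time. The growth in Theorem 3 cannot be increased.

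**Theorem 4.** Consider a strictly feasible grid with $N$ buses and branches, fixed loads, rectangular capability regions, and linear costs, whose relaxation has $\tau$-bit rational coefficients. Every entry of every price vector has magnitude at most $2^{\tau2^{O(N)}}$.

*Proof:* See Appendix D. ∎

## VII. Approximation of Locational Marginal Prices

A coarse estimate of one LMP avoids the problem of output length, but it meets another obstacle. A *straight-line program* starts from the integer $1$ and repeatedly forms the sum, difference, or product of two earlier results. PosSLP asks whether the last result is positive [14]. This problem captures polynomial-time computation with exact arithmetic at unit cost. No polynomial-time algorithm is known for it, nor is it known to be NP-hard.

**Theorem 5.** Given a straight-line program and an integer $T\ge2$ in binary, one can construct in polynomial time a regular grid with marginal costs in $\{1,2\}$ and a designated bus. The active LMP at this bus exceeds $T$ if the result of the program is positive, and it equals $2$ otherwise. In particular, approximating an LMP of a regular grid within any constant factor is PosSLP-hard.

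*Proof:* See Appendix E. ∎

This is compatible with the efficient computation of a nearly optimal dispatch. Theorem 5 concerns the distance to the true price, which a small error in the objective need not control.

## VIII. Conclusion

The SOC relaxation of the hybrid architecture was shown to be universal for banded SOC programs, even when it is exact and all active prices are positive. As a result, market clearing is at least as hard as bounded linear programming, LMPs can be doubly exponential, and their approximation is PosSLP-hard.

These are worst-case statements and do not contradict the simulations in [1]. For example, the grid in Theorem 3 operates extremely close to its loadability limit. They show that guarantees of speed or price equalization need assumptions beyond topology, strict feasibility, and the signs of the prices. Theorems 1, 3, and 5 use the voltage drop limit of [1], [2], whereas Theorem 2 does not. Whether doubly exponential LMPs occur without this limit remains open.

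## Appendix A: Proof of Theorem 1

*1) Rows.* Let $\rho=1-\frac12\min\{1-\beta,\alpha_0/\gamma\}$. Choose $\epsilon=2^{-O(\tau+\log N)}$ such that the coefficients of each $\epsilon z_k$ and each $\epsilon^2t_k$, including the constant, have $\ell_1$-norm at most $(1-\rho)/(3B)$. Define

$$m_k=\rho s_k+\epsilon z_k,\qquad h_k=\rho^2s_k+2\rho\epsilon z_k+\epsilon^2t_k .$$

On $[1,B]^n$, both $|\epsilon z_k|$ and $|\epsilon^2t_k|$ are at most $(1-\rho)/3$, so $m_k>\beta s_k$ and $h_k<s_k$. Moreover,

$$s_kh_k-m_k^2=\epsilon^2(t_ks_k-z_k^2).$$

Thus, cone constraint $k$ holds if and only if there is a $w_k$ with

$$m_k^2/s_k\le w_k\le h_k, \tag{9}$$

and every such $w_k$ lies in $(\beta^2s_k,s_k)$.

The constraints of (5) are now written as *rows* $f_e(y,w)\ge0$. The linear rows are $\ell_e$, $y_i-1$, $B-y_i$, and $h_k-w_k$. Each is multiplied by $\theta$, the largest power of two in $(0,1]$ that brings all their coefficients, apart from the constants, into $[-\alpha_0,\alpha_0]$. The remaining rows are

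$$\gamma\big(\sqrt{s_kw_k}-s_k\big)+\gamma(s_k-m_k).$$

In the affine term $\gamma(s_k-m_k)$, the coefficients have magnitude at most $\frac43\gamma(1-\rho)\le\alpha_0$. Let $d_e$ be the constant of row $e$.

*2) Grid.* Create a center for every $y_i$ and every $w_k$. The center of $y_i$ has the shunt $Kc_i$, and those of the $w_k$ have none. Join the centers of $y_1,\dots,y_n$ by a path of AC branches, called *ties*.

Each row receives a pool. It has one simple leaf per linear term and, for a square root term, a double leaf with first center $s_k$ and second center $w_k$. One leaf is the *head* of the pool, namely the double leaf if there is one. A DC branch runs from the head to each of the $n_e$ other leaves.

Let $\kappa=1/(1-\eta)$, and put $\kappa_a=1$ for heads and $\kappa_a=\kappa$ otherwise. The coefficient of a simple leaf is that of its term divided by $\kappa_a$. By (6),

$$f_e=d_e+\sum_{a\in e}\kappa_aR_a^0 .$$

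The AC branches form a tree: each double leaf hangs on the path, the center of $w_k$ hangs on its double leaf, and each simple leaf hangs on a center.

Let the integer $M=O(N+K\max_ic_i)$ exceed the magnitude of the complex power that the AC branches and the shunt can draw at any bus when all $u_i$ and $|W|$ are at most $\bar V^2$. All reactive loads are zero, all reactive ranges are $[-M,M]$, and all DC branches have $\bar p=3\kappa M$. The active power data are as follows.

| Bus | Load | Generation range | Marginal cost |
|---|---|---|---|
| Center | $M$ | $[0,2M]$ | 1 |
| Head of pool $e$ | $M+\lvert d_e\rvert$ | $[0,\ M+\lvert d_e\rvert+d_e+\kappa Mn_e]$ | 2 |
| Other leaf | $2M$ | $[0,M]$ | 2 |

The bounds on size, bit length, and time follow from this description.

*3) Power balance.* Let $\sigma_a\ge0$ be the unused active capacity at leaf $a$. If $a$ is not a head, then $\sigma_a\le M$, and its balance gives the DC flow

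$$p_a=\kappa(M+\sigma_a-R_a)\in(0,3\kappa M).$$

The balance at the head then reads

$$\sum_{a\in e}\kappa_a\sigma_a=d_e+\sum_{a\in e}\kappa_aR_a. \tag{10}$$

By the choice of $M$, the output of a head is automatically positive. Likewise, the outputs of the centers and all reactive outputs are strictly within their limits.

The generators at the centers pay for their shunts, the tie losses, and the $E_a$. Those at the leaves cost $-2\sum_a\sigma_a$ plus a constant. With $\kappa_a\ge1$ and (10), the total cost is therefore at least

$$\text{const}+Kc^{\mathsf T}y+\sum_{\text{ties}}g(u_i+u_j-2\operatorname{Re}W)+\sum_a(E_a-2\kappa_aR_a), \tag{11}$$

with equality if only heads have unused capacity.

*4) Feasible set, cost, and exactness.* Consider a feasible point of the relaxation. Lemma 1 with $\omega=0$ and (10) give $f_e(y,w)\ge0$ for all rows. Hence, $y\in\mathcal Y$ and (9) holds. By Lemma 1 with $\omega=1/(2\kappa_a)$, and since $\operatorname{Re}W\le\sqrt{u_iu_j}$ on ties, the cost is at least $Kc^{\mathsf T}y+\Psi(y,w)$, where

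$$\Psi=\text{const}+\sum_{\text{ties}}g\big(\sqrt{u_i}-\sqrt{u_j}\big)^2+\sum_a(E_a^0-2\kappa_aR_a^0).$$

Equality requires that every leaf is in its reference state and that $W=\sqrt{u_iu_j}$ on every tie. Call this the reference state of the grid. It satisfies (3).

Conversely, let $y\in\mathcal Y_0$ and let $w$ satisfy (9). Then the reference state satisfies (2), by (4) and the following observations:

- All squared voltages lie in $(\beta^4,B]$.
- On ties, the ratio of the squared voltages lies in $[1/B,B]$.
- On feeders, this ratio is $\beta^2$, except on the second feeder of a double leaf, where it is $\beta^2s_k/w_k\in(\beta^2,1)$.

If $y\in\mathcal Y$, set $\sigma_a=f_e$ at the head of pool $e$ and $\sigma_a=0$ elsewhere. This is a feasible point of the OPF problem that attains the lower bound. Therefore, every optimizer of the relaxation is in the reference state, and (a) holds with

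$$\Phi(y)=\min\{\Psi(y,w):w\text{ satisfies (9)}\}.$$

It remains to bound the Lipschitz constant. The function $\Psi$ has $O(N)$ summands, each with at most two variables and bounded partial derivatives. The endpoints in (9) are $O(1)$-Lipschitz in the $\ell_\infty$-norm. Writing each $w_k$ as a convex combination of its endpoints expresses $\Phi$ as a minimum of $O(N)$-Lipschitz functions.

*5) Regularity.* Let $y$ be strictly feasible, and choose $w$ strictly inside (9). Then all rows are positive. In the reference state, the only tight limits in (2) are angle limits and lower drop limits of feeders. Raise the leaf voltages and reduce the feeder angles slightly while keeping (3). The right-hand side of (10) stays positive. Assign a small positive $\sigma_a$ to each leaf other than the head, and the remainder to the head. Now all limits hold strictly.

By (P2) and step 3, all reactive prices are zero and the active price at every center is $1$. The active price at a head is at least $2$, since its output is positive. The other leaves of its pool have $\kappa$ times this price. This completes (b).

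*6) Prices.* Let $\lambda$ be the price at the head of the row $f_e=\theta\ell_e$. For $y'$ as in (c), take the reference state with a $w$ that attains $\Phi(y')$. Change the load at this head by $f_e(y')$, run all generators of its pool at capacity, and treat the other pools as in step 4. This point is feasible for the changed load and costs $J(y')+2f_e(y')$. By (P1), this is at least $J(y^\star)+\lambda f_e(y')$, which is (7).

## Appendix B: Proof of Theorem 2

Choose the voltage unit such that $\underline V=1$. Let $r+\mathbf ix=1/(g-\mathbf ib)$ and $Z=r^2+x^2$. Put $K=\lceil CN^4/\varepsilon\rceil$ for a sufficiently large constant $C$.

Build the grid as in Appendix A, with one center of shunt $Kc_i$ per column, one pool per row, and one leaf per nonzero entry of $A$. There are three changes: leaves have no shunt, their reactive range is $[-M,0]$, and the constant of pool $e$ is $-d_e/K$. Relations (10) and (11) remain valid with this constant, $\kappa_a=1$, and the $u_i$ in place of the $y_i$.

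Let a feeder from center $i$ deliver $R+\mathbf iQ$ to leaf $a$, so that $Q\ge0$ and $u_a\ge1$. By (1), $W=u_a+(r+\mathbf ix)(R-\mathbf iQ)$. The cone constraint and the power drawn at the center become

$$\chi:=u_i-u_a-2rR-2xQ-Z\,\frac{R^2+Q^2}{u_a}\ge0,\qquad E=R+r\,\frac{R^2+Q^2}{u_a}+g\chi .$$

Near $(R,Q,u_a,u_i)=(0,0,1,1)$, the quantities $(Q,u_a,\chi,u_i)$ are smooth local coordinates. At this point, the derivatives with respect to $(Q,u_a,\chi)$ are $-(2x,1,1)/(2r)$ for $R$ and $(0,0,g)$ for $E-R$.

Hence, there is a constant $\iota>0$ such that, for fixed $u_i\in[1,1+\iota]$ and $\omega\in\{0,1/2\}$, the state $(Q,u_a,\chi)=(0,1,0)$ is a strict local maximizer of $R-\omega E$. This function is affine on a convex set in $(u_a,W)$, so the state is its unique global maximizer. It satisfies (3) and delivers $R=\xi_i\ge0$, where

$$u_i=1+2r\xi_i+Z\xi_i^2 .$$

Decrease $\iota$ so that all branch limits and upper voltage limits hold strictly in these states, with $W=\sqrt{u_iu_j}$ on ties.

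This replaces Lemma 1. As in step 4 of Appendix A, center voltages with all $u_i\le1+\iota$ are feasible if and only if $A\xi\ge d/K$. Their least cost is attained only in the above states. Up to a constant, it equals

$$J(\xi)=K\sum_ic_i(2r\xi_i+Z\xi_i^2)+O(N\|\xi\|_\infty).$$

An optimizer $y^\star$ of (8) has entries at most $N$ and $c^{\mathsf T}y^\star\le N^3$. Thus, $\xi=y^\star/K$ is feasible with

$$J\le2rc^{\mathsf T}y^\star\big(1+O(N/K)\big)=O(N^3).$$

The two sums in (11) are $O(N)$ at all feasible points. Every point of the relaxation with cost within $1$ of the optimum therefore has $u_i-1=O(N^3/K)\le\iota$ at all centers. It follows that all optimizers satisfy (3) and that no branch limit binds there.

Let $\varepsilon'=\varepsilon/(CK)$, and consider a feasible point with cost within $\varepsilon'$ of the optimum. Then $y=K\xi$ is feasible in (8). Since $\|\xi\|_\infty\le c^{\mathsf T}\xi$, it satisfies $J(\xi)\ge2rc^{\mathsf T}y\,(1-O(N/K))$. Consequently,

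$$c^{\mathsf T}y\le c^{\mathsf T}y^\star+O(N^4/K+\varepsilon')\le c^{\mathsf T}y^\star+\varepsilon .$$

An error of $\varepsilon'$ in $u_i$ changes $y_i$ by $O(K\varepsilon')\le\varepsilon/2$, which proves the reduction.

For strict feasibility, take all $\xi_i=2N/K$, raise $Q$ and $u_a$ slightly with $\chi=0$, and distribute the unused capacity as in step 5 of Appendix A. The active prices are positive by the argument given there. The reactive prices are nonnegative by (P2), since no generator is at its lower reactive limit.

## Appendix C: Proof of Theorem 3

Decreasing $B$ preserves (4), so let $B\le2$. Put $\mu=(1+B)/2$, fix a rational $x_0\in(\mu,B)$, and let $x_0'=\mu^2/x_0\in(1,\mu)$. The variables are $x_j,x_j'\in[1,B]$ for $j=1,\dots,n$, and $r,t\in[0,1]$. With

$$A_j=\tfrac12(x_{j-1}+x_{j-1}'),\qquad D_j=\tfrac12(x_{j-1}-x_{j-1}'),$$

consider the program

$$\begin{aligned}\text{minimize}\quad&-r\\ \text{subject to}\quad&x_j\le A_j,\qquad D_j^2\le(A_j-x_j')\,x_j,\qquad j=1,\dots,n,\\ &r^2\le t\,x_n,\qquad \ell:=x_n-\mu-t\ge0 .\end{aligned}$$

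It takes the form (5) when $r$ and $t$ are represented by $B-(B-1)r$ and $B-(B-1)t$. This substitution does not increase distances.

Starting from $(X_0,X_0')=(x_0,x_0')$, let $X_j$ and $X_j'$ be the arithmetic and harmonic mean of $X_{j-1}$ and $X_{j-1}'$. Then $X_jX_j'=\mu^2$ and

$$X_j-\mu=\frac{(X_{j-1}-\mu)^2}{2X_{j-1}} .$$

As $0<x_0-\mu<1/2$, the number $\Delta=X_n-\mu$ satisfies $0<\Delta\le2^{-2^n}$.

The constraints imply

$$x_j'\le A_j-D_j^2/x_j\le A_j-D_j^2/A_j,$$

and the last expression is the harmonic mean of $x_{j-1}$ and $x_{j-1}'$. Both means are increasing in their arguments. By induction, every feasible point has $x_j\le X_j$ and $x_j'\le X_j'$. It therefore has $x_n\ge\mu$, $t\le\Delta$, and $r\le\sqrt{2\Delta}$.

The program is strictly feasible. To see this, choose $x_1,x_1',x_2,\dots$ in turn slightly below the upper bounds imposed by their constraints. By continuity, they can be kept so close to the iterates that all lie in $(1,B)$ and $x_n>\mu$. Then take $t=(x_n-\mu)/2$ and a small $r>0$.

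Apply Theorem 1 with $K=3\Gamma+9=O(n)$. The grid is regular, and its centers have the price $1$. Obtain $y'$ from $y^\star$ by setting $(r,t)=(3\sqrt\Delta,9\Delta)$. As $\Delta\le1/16$, this point satisfies every constraint except possibly $\ell\ge0$, and $\ell(y')\ge-9\Delta$. The variable $r$ grows by at least $\sqrt\Delta$, while $\|y'-y^\star\|_\infty\le3\sqrt\Delta$. For the bus of the constraint $\ell$, (7) gives

$$-9\Delta(\lambda-2)\le J(y')-J(y^\star)\le-(K-3\Gamma)\sqrt\Delta=-9\sqrt\Delta .$$

Hence, $\lambda\ge\Delta^{-1/2}\ge2^{2^{n-1}}$.

## Appendix D: Proof of Theorem 4

The following special case of [15, Th. 1] is used. Let a compact connected set in $\mathbb R^d$ be defined by $O(d)$ equations and weak inequalities of degree at most two, with integer coefficients of magnitude at most $H$. If the maximum of a coordinate on this set is positive, it is at least $(2H)^{-2^{O(d)}}$.

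Let $h^\star$ be the largest $h\in[0,1]$ for which the relaxation stays feasible when the active load at bus $i$ grows by $h$. It is positive, because the generator at $i$ has spare capacity at a strictly feasible point. The feasible pairs of states and values $h$ form a compact convex set of the above kind with $d=O(N)$. After clearing denominators, $H\le2^{O(\tau N)}$. Thus, $h^\star\ge2^{-\tau2^{O(N)}}$.

By (P1), $\lambda_i^Ph^\star$ is at most the range of the total generation cost, which is at most $N2^{O(\tau)}$. This bounds $\lambda_i^P$ from above. A load decrease bounds it from below, and reactive prices are treated in the same way.

## Appendix E: Proof of Theorem 5

Again, let $B\le2$. Replace the result $X$ of the straight-line program by $2X-1$. This preserves the answer and makes the result nonzero.

*1) Reduction to small squares.* The two rewriting steps that follow are standard, see [11]. First, represent each result as a quotient $U/D$. The initial $1$ is $\zeta/\zeta$, with $\zeta\le1/2$ fixed below. A product is $UU'/(DD')$, and a sum or difference is $(UD'\pm U'D)/(DD')$. By induction, $|U|\le\zeta$ and $0<D\le\zeta$ throughout. Second, write every product as

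$$FF'=\big(\tfrac12(F+F')\big)^2-\big(\tfrac12(F-F')\big)^2$$

with two new squares. Let $q_1^\star,\dots,q_n^\star$ be all these squares in order, and set $\zeta=1/(8n)$.

Every numerator and denominator is either $\zeta$ or a sum of at most two differences of squares, all with distinct indices. Thus, $q_j^\star=L_j(q^\star)^2$, where $L_j$ is affine in the earlier squares, has coefficients in $[-1,1]$, and satisfies $|L_j(q^\star)|\le\zeta$. The last numerator is $L_0(q^\star)\ne0$ for a linear function $L_0$ with the same bounds. If all $q_j$ are equal, the differences vanish, so $L_0(q)=0$ and $|L_j(q)|\le\zeta$.

*2) The program.* With $q_j,r\in[0,1]$ and $s\in[1,B]$, consider

$$\begin{aligned}\text{minimize}\quad&r+s+6\textstyle\sum_jq_j\\ \text{subject to}\quad&L_j(q)^2\le(q_j+1-s)\,s,\qquad j=1,\dots,n,\\ &\ell:=r-L_0(q)\ge0 .\end{aligned}$$

The increasing affine map from $[0,1]$ onto $[1,B]$ brings it into the form (5) without increasing distances. The point with $q_j=r=1/2$ and $s$ slightly above $1$ is strictly feasible.

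Let $r^\star=\max\{0,L_0(q^\star)\}$. The point $y^\star$ that corresponds to $(q^\star,r^\star,1)$ is feasible. Consider any feasible point and put $\Delta=q-q^\star$. As

$$(q_j+1-s)s=q_j-(s-1)(s-q_j)\le q_j,$$

it follows that

$$\Delta_j\ge L_j(q)^2-L_j(q^\star)^2\ge2L_j(q^\star)\big(L_j(q)-L_j(q^\star)\big)\ge-\frac{\|\Delta\|_1}{4n}.$$

The negative entries of $\Delta$ thus total at most $\|\Delta\|_1/4$ in magnitude, so $\sum_j\Delta_j\ge\|\Delta\|_1/2$. Furthermore, $r\ge r^\star-\|\Delta\|_1$, which implies $r-r^\star\ge|r-r^\star|-2\|\Delta\|_1$. The objective therefore exceeds its value at $y^\star$ by at least

$$|r-r^\star|+|s-1|+\|\Delta\|_1\ge\|y-y^\star\|_\infty .$$

*3) The price.* Apply Theorem 1 with $K=\Gamma+T$. Since $K>\Gamma$, the last estimate shows that $y^\star$ minimizes $J$. Let $\lambda$ be the price at the bus of the constraint $\ell$.

If $L_0(q^\star)<0$, then $\ell(y^\star)>0$, and (7) with $y'=y^\star$ gives $\lambda=2$.

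If $L_0(q^\star)>0$, obtain $y'$ from $y^\star$ by setting $r=0$. Then $\ell(y')=-r^\star<0$ and $J(y')-J(y^\star)\le-(K-\Gamma)r^\star$. By (7), $\theta(\lambda-2)\ge T$, and hence $\lambda>T$.
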